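# The joint graphical lasso when the number of features is proportional to the class sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting behaviour of the fused and group graphical lasso for a fixed number of Gaussian classes. The class sizes $n_k$ grow in proportion to the number of features $p$, in any ratios, and the tuning parameters are of order $\sqrt p$. Each true network consists of copies of a fixed class-specific module with edges of order one. Modules are joined by independent, symmetrically distributed weak edges, which may be absent or dependent across classes. Under regularity conditions on the weak edges and the spectrum, we obtain the limiting distribution of the estimated entries, the exact error rates for edges and differential edges, and the Kullback–Leibler loss. These are given by a finite system of matrix equations, which we prove has a unique positive definite solution. When modules are single features and the weak edges have nonsingular covariance across classes, this solution can be estimated from the data. This gives a consistent estimate of the loss, and confidence regions for edge weights with exact limiting average coverage, even for dense networks with $p>\sum_k n_k$.

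**Keywords:** differential network; free probability; fused lasso; Gaussian graphical model; group lasso; proportional asymptotics

## 1. Introduction

Suppose that $p$ features are measured in $K$ classes, and that class $k$ supplies $n_k$ independent observations from $N(0,\Sigma_k)$. The network of that class is the pattern of nonzero entries of $\Theta_k^\star=\Sigma_k^{-1}$. With $S_k$ the empirical covariance matrix, the *joint graphical lasso* (JGL) of Danaher, Wang and Witten (2014) is the minimizer $\hat\Theta$ of

$$\sum_{k}n_k\{\operatorname{tr}(S_k\Theta_k)-\log\det\Theta_k\}+\lambda_1\sum_k\sum_{r\ne s}|\Theta_{k,rs}|+\lambda_2\tilde P(\Theta).\tag{1}$$

The fused graphical lasso (FGL) takes $\tilde P=\sum_{k<k'}\sum_{r,s}|\Theta_{k,rs}-\Theta_{k',rs}|$. The group graphical lasso (GGL) takes $\tilde P=\sum_{r\ne s}(\sum_k\Theta_{k,rs}^2)^{1/2}$.

A user of (1) wants to know how many reported edges are real, how many reported differences are real, and how far the fitted distributions are from the truth. Danaher et al. examined these questions by simulation, with $p=500$ and $n_k=150$. At such sizes many edges are missed and many false ones are selected, so consistency theorems say little.

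In this paper we answer the three questions exactly, in a model of modular networks, as $p\to\infty$ with $n_k/p$ convergent. Entry by entry, the JGL behaves like a fixed-dimensional penalized regression with correlated Gaussian noise. Spectrally, it behaves like a ridge-fused likelihood estimator with added matrix noise. Matching the second moments of these descriptions determines both. The results concern the minimizer of (1) itself, with no added ridge term or eigenvalue constraint.

Section 2 gives the model, Section 3 the limiting equations, and Section 4 the main theorem. Section 5 reviews earlier work, Section 6 treats tuning and inference, and Section 7 lists limitations. Proofs are in the appendices.

## 2. The model

### 2.1. Notation

Fix $K,m\ge1$, and divide the features into $q$ blocks of size $m$. Let $\mathbb A=(\mathbb R^{m\times m})^K$, with componentwise product and transpose. Put $\operatorname{tr}x=\sum_k\operatorname{tr}x_k$, $\langle x,x'\rangle=\operatorname{tr}(x^Tx')$ and $|x|^2=\langle x,x\rangle$.

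We regard a $K$-tuple of $p\times p$ matrices as a $q\times q$ matrix $A$ with entries $A_{ij}\in\mathbb A$. It has $Km^2$ *coordinates* $A^\nu$, each a real $q\times q$ matrix. Write

$$\bar A=q^{-1}\sum_iA_{ii},\qquad \langle A,A'\rangle=q^{-1}\sum_{i,j}\langle A_{ij},A'_{ij}\rangle,\qquad \|A\|^2=\langle A,A\rangle .$$

An element of $\mathbb A$ also denotes the corresponding block diagonal matrix. A *map* is a linear map on $\mathbb A$ that commutes with transposition. Maps act on matrices entry by entry. For $m=1$ they are just $K\times K$ matrices.

### 2.2. Assumptions

Let $p=mq\to\infty$ and $n_k/p\to w_k\in(0,\infty)$, and put $w=(w_kI_m)_k\in\mathbb A$. The true precision matrices are

$$\Theta^\star_{ii}=\theta,\qquad \Theta^\star_{ij}=\beta_{ij}/\sqrt q\quad(i\ne j).$$

Here $\theta\in\mathbb A$ is fixed and symmetric, $\beta_{ji}=\beta_{ij}^T$, and the $\beta_{ij}$ with $i<j$ are independent copies of $\beta$. We assume throughout:

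* **(A1)** $\beta$, $-\beta$ and $\beta^T$ have the same law, whose support contains $0$. Also, $\beta$ is a Lipschitz function of a standard Gaussian vector.
* **(A2)** The eigenvalues of $\Theta^\star$ exceed a positive constant with probability tending to one.
* **(A3)** $\lambda_j=m\sqrt q\,l_j$, with $l_1>0$ and $l_2\ge0$ fixed.

Under (A3), $\lambda_1/n_k$ has the order of the sampling error in an entry of $S_k$.

Taking $\beta=0$ gives sparse block diagonal networks with an arbitrary positive definite module in each class. Another example has $m=1$ and $\beta_k=\zeta_0+\zeta_k$, where the $\zeta$'s are independent mixtures of an atom at zero and a centred uniform law. It has absent, shared and class-specific edges. If $\theta\succ0$, then (A2) holds once $\beta$ is scaled by a small enough constant.

For $x\in\mathbb A$ let $P(x)=l_1\sum_{k,r,s}|x_{k,rs}|+l_2P_2(x)$. Here $P_2(x)$ is $\sum_{r,s}\sum_{k<k'}|x_{k,rs}-x_{k',rs}|$ for FGL and $\sum_{r,s}(\sum_kx_{k,rs}^2)^{1/2}$ for GGL. Then $P$ is a norm. With $\hat G_k=(n_k/p)(\hat\Theta_k^{-1}-S_k)$, optimality in (1) gives

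$$\sqrt q\,\hat G_{ij}\in\partial P(\hat\Theta_{ij})\quad(i\ne j),\qquad |\hat G_{ii}|\le C/\sqrt q.\tag{2}$$

## 3. Limiting equations for the joint graphical lasso

The unknowns are four maps $a,b,c,\Gamma$, of which $a,b,\Gamma$ are symmetric. We require $c$ to vanish on the kernel of $\operatorname{Cov}\beta$.

### 3.1. The entrywise model

Let $\xi\sim N(0,\Gamma)$ be independent of $\beta$, and define

$$\eta_a(y)=\arg\min_{x\in\mathbb A}\{P(x)+\tfrac12\langle x,ax\rangle-\langle y,x\rangle\},$$

$$y=c\beta+\xi,\qquad x=\eta_a(y),\qquad g=y-ax,\qquad v=bx-g.\tag{3}$$

These variables are centred, and $g\in\partial P(x)$.

### 3.2. The spectral model

Take symmetric matrices $(B,V)$ with zero diagonal blocks. Their entries above the diagonal are independent centred Gaussian vectors with the covariance of $(\beta,v)/\sqrt q$. Independently, let $N_k=Z_k^TZ_k/n_k$ for standard Gaussian $n_k\times p$ matrices $Z_k$.

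By asymptotic freeness (Voiculescu, 1991; Mingo and Speicher, 2017), normalized traces of polynomials in the coordinates converge to those of bounded operators with trace $\tau$. The coordinates of $(B,V)$ become a *circular family*, meaning that their self-adjoint and skew-adjoint parts are jointly semicircular. This family is free from the coordinates of $N$.

We keep the same letters for the limits, and all coefficients remain real. The notation $\bar A$ and $\langle A,A'\rangle$ extends with $\tau$ in place of $q^{-1}\operatorname{tr}$. The *Gram matrix* of a family of coordinates has entries $\tau(A^{\nu*}A^{\nu'})$.

Set $\Sigma=(\theta+B)^{-1}$ and $S=\Sigma^{1/2}N\Sigma^{1/2}$. Lemma 2 gives a unique bounded, positive, invertible $\Theta$ such that

$$X=\Theta-\bar\Theta,\qquad G=w(\Theta^{-1}-S),\qquad G=bX-V.\tag{4}$$

This is the likelihood equation with penalty $\frac12\langle X,bX\rangle-\langle V,X\rangle$.

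### 3.3. Matching the two models

The equations are

$$\operatorname{Cov}(v,\xi)=0,\qquad \operatorname{Gram}(B,X,G)=\operatorname{Cov}(\beta,x,g).\tag{5}$$

**Theorem 1.** *Under (A1)–(A3), for FGL or GGL, system (5) has exactly one solution with $a$, $b$ and $\Gamma$ positive definite.*

## 4. Exact limits for FGL and GGL

**Theorem 2.** *Assume (A1)–(A3), and use the solution from Theorem 1. The following limits hold in probability.*

*(a) For every Lipschitz function $\psi$,*
$$q^{-2}\sum_{i\ne j}\psi(\beta_{ij},\sqrt q\,\hat\Theta_{ij},\sqrt q\,\hat G_{ij})\to\mathbb E\psi(\beta,x,g).$$

*(b) For every Borel set $F$ and semialgebraic set $F'$ in $\mathbb A$,*
$$q^{-2}\#\{i\ne j:\beta_{ij}\in F,\ \sqrt q\,\hat\Theta_{ij}\in F'\}\to\Pr(\beta\in F,\ x\in F').$$

*(c) We have $q^{-1}\sum_i|\hat\Theta_{ii}-\bar\Theta|\to0$. The eigenvalue distribution of $\hat\Theta_k$ converges to the spectral distribution of $\Theta_k$, and*
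$$\frac1{2p}\sum_k\{\operatorname{tr}(\hat\Theta_k\Sigma_k)-\log\det(\hat\Theta_k\Sigma_k)-p\}\to\mathcal L=\frac1{2m}\langle I,\ \Theta\Sigma-\log\Theta-\log\Sigma-I\rangle .$$

Part (b) counts exact zeros and exact ties. For $m=1$, the false discovery proportion among reported differences between classes 1 and 2 tends to $\Pr(\beta_1=\beta_2\mid x_1\ne x_2)$. If true differences occur, the sensitivity tends to $\Pr(x_1\ne x_2\mid\beta_1\ne\beta_2)$.

We note three consequences.

1. *No fixed $l_2$ removes false differences.* Since $\Gamma\succ0$, the law of $x$ given $\beta$ has full support. Even for identical classes, FGL reports a positive fraction of all pairs as differential.

2. *Shared edges cancel from a corrected contrast.* Let $m=1$ and $K=2$, and suppose that $w$, $\theta$ and the law of $\beta$ are unchanged by swapping the classes. By uniqueness, $a$ and $c$ act on contrasts by scalars $a_-$ and $c_-$. The entries of $\sqrt p\{\hat G_1-\hat G_2+a_-(\hat\Theta_1-\hat\Theta_2)\}$ therefore have limiting law $c_-(\beta_1-\beta_2)$ plus independent Gaussian noise.

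3. *The modules have a bias of order one.* If $\beta=0$, then $\overline{\Theta^{-1}}=\theta^{-1}$. Hence $\bar\Theta-\theta=\overline{(\Theta-\theta)\Theta^{-1}(\Theta-\theta)}$. This dominates a positive multiple of $\overline{X^2}=\mathbb Ex^Tx\succ0$.

## 5. Relationship to previous work

Existing theory for joint estimation mainly concerns networks that are sparse enough to be estimated consistently. Examples are support recovery (Honorio, Jaakkola and Samaras, 2012), tests for joint edges (Ren, Kang, Fan and Lv, 2016), and inference from FGL (Zhang, Bai, Li and Yang, 2023). The closest work in our regime is that of Fanthomme, Rizzato, Cocco and Monasson (2021). They analysed one class with random couplings and a ridge penalty, and treated the $\ell_1$ penalty numerically. Equation (4) is a noisy relative of ridge fusion (Price, Geyer and Rothman, 2015).

We follow Bayati and Montanari (2012) in studying a convex estimator through an iteration whose law can be tracked. Our iteration has the form of vector approximate message passing (Rangan, Schniter and Fletcher, 2019), which Gerbelot, Abbara and Krzakala (2020) applied to convex regression. Matrix-valued parameters also arise in multiclass regression (Loureiro et al., 2021). Those analyses rely on a fixed random linear operator. Here both steps are nonlinear, one in the entries and one in the spectrum.

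To handle this we use graph matrices (Ahn, Medarametla and Potechin, 2016), in the spirit of Jones and Pesenti (2024). Feige and Grinberg (2025) conjectured freeness for a related entrywise transformation. Potechin and Xu (2026) established a form of freeness for graph matrices in determining the Lovász number of a random graph. Chen and El Alaoui (2026) developed a free-probabilistic state evolution for matrix discrepancy. Lemma 1 belongs to this line of ideas, and we prove the version that we need.

When $K=m=1$ the unknowns are scalars, and (4) is solved by diagonalizing one operator. With several classes or nontrivial modules, (4) couples noncommuting operators. One must then exclude solutions that degenerate in some direction of $\mathbb A$, as would happen under complete fusion. This is the main task of Appendix 2.

## 6. Tuning parameter selection and inference

Danaher et al. proposed an approximate AIC as a way to obtain a small Kullback–Leibler loss. In our setting the loss itself can be estimated, without knowing $\theta$ or the law of $\beta$.

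**Theorem 3.** *Assume (A1)–(A3), $m=1$ and $\operatorname{Cov}\beta\succ0$. The statistics $\hat a,\hat c,\hat\Gamma,\hat{\mathcal L}$ of Appendix 4 depend only on the data and the penalty, and converge in probability to $a,c,\Gamma,\mathcal L$. Put $\hat y_{ij}=\sqrt p(\hat G_{ij}+\hat a\hat\Theta_{ij})$. The proportion of pairs $i\ne j$ satisfying*
$$|\hat\Gamma^{-1/2}(\hat y_{ij}-\sqrt p\,\hat c\,\Theta^\star_{ij})|^2\le\chi^2_{K,1-\alpha}$$
*tends to $1-\alpha$ in probability. The same holds among the pairs with $\beta_{ij}$ in any fixed set of positive probability.*

Thus minimizing $\hat{\mathcal L}$ over a fixed finite grid of $(l_1,l_2)$ attains the smallest limiting loss on that grid. To test for a differential edge, reject when the confidence region contains no vector with equal coordinates. If non-differential pairs have positive frequency, the limiting proportion of them rejected is at most $\alpha$.

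## 7. Discussion

We have described the errors of FGL and GGL in a regime where neither is consistent. The results have several limitations. Both $K$ and $m$ are fixed, so large connected networks of strong edges are not covered. The weak edges are random, and coverage is an average over pairs. Theorem 2(a) gives the mean absolute error but not the sum of squared errors. We obtain no rates of convergence and report no numerical experiments.

## Appendix 1: Preliminaries

We write "whp" for "with probability tending to one", and $C,c_0$ for positive constants. For $z\in\mathbb A$ put $z\cdot A=\sum_\nu z_\nu A^\nu$. Spans and generated algebras $W^*(\cdot)$ refer to coordinates. A subscript $\perp$ denotes the residual after linear projection on $\beta$ or $B$.

We use Gaussian concentration and the following standard facts:

* For functions of a standard Gaussian vector, $\mathbb E|f-\mathbb Ef|^r\le C\,\mathbb E|\nabla f|^r$ when $r=2,4$.
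* An $L$-Lipschitz scalar function, applied to self-adjoint operators, is $L$-Lipschitz for $\|\cdot\|$.
* For circular families of fixed size, $\|A\|_{\rm op}\le C\|A\|$.

At finite $q$ write $\Theta^\star=\theta+B$ and $S=\Sigma^{1/2}N\Sigma^{1/2}$. The operator norms of $B$, $N$ and $\Sigma$ are bounded whp. We clip the spectra of $\Sigma$ and $N$ to fixed intervals, which changes nothing whp.

**Lemma 1.** *There are a tracial algebra $\mathcal M$, an orthogonal decomposition $L^2(\mathcal M)=\mathbb R\oplus\mathcal P\oplus\mathcal S$, and a notion of convergence $A_q\Rightarrow A$ with the following properties.*

*(a) Convergence is preserved by linear operations, by $A\mapsto\bar A$, by Lipschitz functional calculus, and by uniform approximation in $\|\cdot\|$. Inner products converge in probability.*

*(b) $\mathcal P$ is a circular family, free from the limit of $N$. The limit of $B$ has coordinates in $\mathcal P$. That of $N-I$ has coordinates in $\mathcal S$ and nonsingular Gram matrix. Also $S\Rightarrow\Sigma^{1/2}N\Sigma^{1/2}$.*

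*(c) Suppose $\Xi_q\Rightarrow\Xi$, with coordinates in $\mathcal S$ and Gram matrix $\Gamma\succ0$. The empirical law of $(\beta_{ij},\sqrt q\,\Xi_{q,ij})$ converges in probability, with second moments, to that of $(\beta,\xi)$. If $F$ is Lipschitz and $F(\beta,\xi)$ is centred and uncorrelated with $\xi$, then the matrix with zero diagonal and entries $F(\beta_{ij},\sqrt q\,\Xi_{q,ij})/\sqrt q$ converges to an element of $\mathcal P$.*

*Proof.* **Graph sums.** Attach $\beta_{ij}$ to each pair of blocks. To each pair consisting of an observation and a block, attach the corresponding $m$ entries of $Z_k$.

Consider a simple graph $\alpha$ with two terminal vertices of block type and $|\alpha|$ inner vertices. Each inner vertex is of block type or of one of $K$ observation types. Each edge carries a centred polynomial in the appropriate variable. For $i\ne j$, sum the product of these polynomials over all type-preserving injections sending the terminals to $i,j$. Multiply by $q^{-|\alpha|/2}$, and call the result $f_\alpha(i,j)$. Let $M_\alpha$ have entries $f_\alpha(i,j)/\sqrt q$ and zero diagonal.

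If no inner vertex is isolated, then $\mathbb Ef_\alpha^2=O(1)$, since injections with different images give uncorrelated terms. An isolated inner vertex contributes a factor $\rho\sqrt q\{1+O(1/q)\}$. Its *weight* $\rho$ is $1$ or $n_k/q$, according to its type.

To multiply two graph sums, group the injections by their coincidences, and split the polynomial on each doubled edge into its mean and its centred part. Suppose that a term has $r$ coincidences and $r'$ isolated inner vertices, which we call *dead*. It is then a bounded multiple of $q^{(r'-r)/2}$ times a graph sum with no isolated inner vertex. All edges at a dead vertex were doubled, so that vertex and its neighbours are shared by the two factors.

A *diagram* is a simple graph built by series and parallel composition from block–block edges and from block–observation–block paths with linear labels. Every vertex of a diagram lies on a simple path between its terminals. The diagram is *series* if an inner vertex separates the terminals, and *prime* otherwise. The inner vertices of a series diagram form a connected graph. Cutting at all separating vertices expresses a diagram as a chain of *links*, each a prime diagram or a block–observation edge.

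**Matrix products.** Expand $\sqrt q(M_\alpha M_\gamma)_{ij}$ for $i\ne j$, and let $o$ be the vertex over which the product sums. There are $r+1$ shared vertices, including $o$. Terms with $r'<r$ are $O(q^{-1/2})$ in $L^2$. The term $r=0$ is the concatenation of the two chains.

Suppose $r'\ge r\ge1$. From a dead vertex, follow a simple terminal-to-terminal path of $\alpha$ towards $i$. It meets a shared vertex $s\ne o$ that is not dead. So $r'=r$, and all shared vertices other than $s$ are dead, including $o$. It follows that $s$ either equals $i$ or separates $i$ from $o$, and that the dead vertices are exactly those beyond $s$. The same holds in $\gamma$. Thus the last $d$ links of $\alpha$ cancel the first $d$ links of $\gamma$, for some $d$.

For $i=j$, the only terms of $(M_\alpha M_\gamma)_{ii}$ larger than $O(q^{-1/2})$ have $r'=r+1$, and then both diagrams cancel completely. Hence, for $\alpha=\alpha_1\cdots\alpha_u$ and $\gamma=\gamma_1\gamma_2\cdots$,

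$$M_\alpha M_\gamma=\sum_{d\ge0}\Big\{\prod_{l=1}^d\kappa(\alpha_{u+1-l},\gamma_l)\Big\}M_{\alpha_1\cdots\alpha_{u-d}\gamma_{d+1}\cdots}+E,\qquad\mathbb E\|E\|_F^2=O(1),\tag{6}$$

where $M_\emptyset=I$. The pairing $\kappa$ is a sum over isomorphisms from the reversed first link to the second. Each summand is the product of the edge covariances and the weights of the vertices removed.

If all diagram matrices have operator norm $O_P(q^\epsilon)$, then (6) applied to $M_\alpha M_\alpha^T$ improves this to $O_P(q^{\epsilon/2})$. The bound holds for $\epsilon=1/2$, and hence for all $\epsilon>0$. So the errors in (6) stay negligible in repeated products, and all normalized traces converge.

For prime diagrams, $\kappa(\alpha,\gamma)=q^{-1}\operatorname{tr}M_\alpha M_\gamma+o_P(1)$. By (6), the joint limiting moments of prime diagrams and $N$ depend on the prime diagrams only through these numbers. Gaussian matrices with the same covariances, independent of $N$, obey the same rule, being single-edge diagrams in another instance of this construction. The prime diagrams therefore converge to a circular family free from $N$.

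Let $\mathcal M$ be generated by these limits. By (6) it contains the limits of all diagrams, and these together with $1$ span a dense subspace. Let $\mathcal P$ and $\mathcal S$ be the closed spans of the prime and series diagrams. Orthogonality follows from (6).

Define $A_q\Rightarrow A$ to mean that for each $\epsilon>0$, some finite combination $Q$ of $I$ and diagrams satisfies $\|A-Q\|<\epsilon$ and, whp, $\|A_q-Q_q\|<\epsilon$. A self-adjoint $Q_q$ converges in moments to a compactly supported law. So a Lipschitz function of it can be approximated by polynomials, and (a) follows.

For (b), the coordinates of $B$ are edges. Those of $N-I$ are, up to negligible errors, mutually orthogonal paths of length two. Finally, $\Sigma^{1/2}$ is whp uniformly approximated by polynomials in $\theta+B$.

**Entrywise products.** In $f_\alpha f_\gamma$ we always have $r'\le r$. By induction, graph sums with no isolated inner vertex have bounded moments of every order.

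Let $\alpha$ be series, and let $\gamma$ be a parallel composition of series diagrams $\gamma_l$ and at most one edge. If $r'=r\ge1$, connectedness forces the interior of $\alpha$ to coincide with that of one $\gamma_l$. Hence, in every $L^u$ and with $f_\emptyset=1$,

$$f_\alpha f_\gamma=f_{\alpha\parallel\gamma}+\sum_l\langle\alpha,\gamma_l\rangle f_{\gamma\setminus\gamma_l}+o(1).$$

This is the recursion for Gaussian Wick products. So a polynomial $F$ in $\beta$ and series sums equals, up to $o(1)$, the sum of its mean under the Gaussian law, its linear projection on the Gaussian variables, and a combination of prime sums.

The average of $f_\gamma(i,j)$ over pairs is $O(q^{-1/2}\|M_\gamma\|_{\rm op})=o_P(1)$ for every diagram. Thus all empirical moments converge, and (c) holds for polynomials and finite combinations of diagrams. In general, first approximate $\Xi$ by such a combination, using the Lipschitz property of $F$. Then approximate $F$ by a polynomial in $L^2$ of the limiting law, which is sub-Gaussian. ∎

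We next solve (4), allowing $e=b^{-1}$ to be singular. Write $W=\Theta^{-1}$.

**Lemma 2.** *Let $h\succeq0$ be a map, $e=h^2$, and $U=h\tilde U$, where $(B,\tilde U)$ is self-adjoint with circular coordinates, free from $N$. There is a unique bounded, positive, invertible $\Theta$ for which $X=\Theta-\bar\Theta$ and $G=w(W-S)$ satisfy*
$$\bar G=0,\qquad X=U+eG.\tag{7}$$
*Its coordinates lie in $W^*(B,U,N)$. On bounded sets of $(h,\tilde U)$, it satisfies $R^{-1}\preceq\Theta\preceq R$ for a constant $R$, and is Lipschitz in $(h,\tilde U)$ for $\|\cdot\|$.*

*Proof.* First use the finite Gaussian matrices, with $\tilde U$ centred so that its bar is zero. Minimize
$$\langle w,S\Theta-\log\Theta\rangle+\tfrac12\|\tilde X-\tilde U\|^2$$
over $\Theta=\bar\Theta+h\tilde X$, where $\tilde X$ has zero bar. The objective is strictly convex and coercive. Its minimizer satisfies $\bar G=0$ and $\tilde X=\tilde U+hG$.

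Put $[A,A']=\sum_\nu A^{\nu*}A'^\nu$. For self-adjoint $A$, this is the partial trace of $AA'$ over $\mathbb A$. Since $XW=I-\bar\Theta W$,
$$[\tilde X,\tilde X]+[w\bar\Theta,W]=(\operatorname{tr}w)I+[\tilde X,\tilde U-h(wS)].$$
Both terms on the left are positive operators, and $\bar\Theta\succeq\bar W^{-1}=\bar S^{-1}$. Taking operator norms gives
$$\|\tilde X\|_{\rm op}^2+\|W\|_{\rm op}\le C(1+\|\tilde X\|_{\rm op})$$
whp. The identity $I=\bar\Theta\bar S+\overline{XW}$ then bounds $\bar\Theta$. This gives $R$.

Replace $-\log$ outside $[R^{-1},R]$ by its quadratic continuation. This *modified problem* is uniformly strongly convex and has a Lipschitz gradient. Gradient descent therefore converges at a uniform geometric rate, and it uses only the operations in Lemma 1(a). So the matrix solutions converge to the solution of the limiting modified problem. That solution inherits the spectral bounds and hence solves (7). Strong convexity gives the Lipschitz property and, on enlarging $R$, uniqueness. ∎

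Let $\mathcal M_0=W^*(B,U,N)$, and let $\omega$ be a standard circular element free from it. The closure $\mathcal K$ of the span of $\mathcal M_0\omega\mathcal M_0$ is isometric to $L^2(\mathcal M_0)\otimes L^2(\mathcal M_0)$. On $\mathbb A\otimes\mathcal K$ define the positive invertible operator $HA=wWAW$. Let $\iota z=z\otimes\omega$ for $z\in\mathbb A$.

**Lemma 3.** *(a) Suppose that a circular perturbation of $U$, with values in the range of $e$, has derivative $\iota z+(\iota z)^*$. Then $X$ and $G$ have weak derivatives $A+A^*$ and $-HA-(HA)^*$, where $A=(I+eH)^{-1}\iota z$. Contributions from several free elements $\omega$ add.*

*(b) In (4), put $D'=\iota^*(b+H)^{-1}\iota$ and $\mathsf A(b)=D'^{-1}-b$. The projection of $X$ on the span of $V_\perp$ is $D'V_\perp$. Moreover $\mathsf A(b)$ is a symmetric map, and*
$$c_0|\bar\Theta|^{-2}\preceq\mathsf A(b)\preceq C,\tag{8}$$
*with constants independent of $b$ and $V$.*

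*Proof.* (a) Difference quotients are bounded in $L^2$ by Lemma 2. We have $W^\delta-W=-W(\Theta^\delta-\Theta)W^\delta$, and $W^\delta\to W$ in $L^2$ with bounded operator norms. So every weak limit satisfies
$$G'=-wW\Theta'W,\qquad\bar G'=0,\qquad X'=U'+eG'.$$
If $U'=0$, then $\langle\Theta',G'\rangle=\langle G',eG'\rangle\ge0$, which forces $\Theta'=0$. Hence the stated solution is the only one.

(b) Taking adjoints replaces $\omega$ by $\omega^*$, which has the same law. So $D'$ commutes with transposition.

Add $\delta V'$ to $V$, where $V'$ is self-adjoint with circular coordinates, free from $\mathcal M_0$, and has identity Gram matrix. By freeness, the projection of the new solution on the span of $(V_\perp,V')$ has the form $D_\delta(V_\perp+\delta V')$. Pairing with $V'$ and using (a) gives $D_\delta\to D'$. Letting $\delta\to0$ proves the projection formula.

The Schur complement formula gives
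$$\langle z,\mathsf A(b)z\rangle=\min_{r\perp\iota\mathbb A}\{\langle\iota z+r,H(\iota z+r)\rangle+\langle r,br\rangle\}.\tag{9}$$
Therefore $(\iota^*H^{-1}\iota)^{-1}\preceq\mathsf A(b)\preceq\iota^*H\iota$. Since $\iota^*H\iota z=w\bar Sz\bar S$ and $\iota^*H^{-1}\iota z=w^{-1}\bar\Theta z\bar\Theta$, this proves (8). ∎

## Appendix 2: Proof of existence in Theorem 1

**Step 1: a homotopy.** Let $\zeta$ be standard Gaussian on $\mathbb A$. For $0<\epsilon\le1$, replace $P$ in (3) by
$$P_\epsilon(x)=(1-\epsilon)\mathbb EP(x+\epsilon\zeta)+\epsilon|x|^2/2 .$$
Its Hessian lies between $\epsilon$ and $C/\epsilon$. Given $a\succ0$, $c$ and $\Gamma\succeq0$, set
$$D=\mathbb E\{a+\nabla^2P_\epsilon(x)\}^{-1},\qquad b=D^{-1}-a\succeq\epsilon.$$
Since $v=D^{-1}x-y$, Gaussian integration by parts gives $\operatorname{Cov}(v,\xi)=0$.

Solve (4) and put $a'=\mathsf A(b)$. By Lemma 3, $G+a'X=c'B+\Xi$, where $\Xi$ is orthogonal to the span of $(B,V)$. Put $\Gamma'=\operatorname{Gram}\Xi$. The function $\Psi_\epsilon(a,c,\Gamma)=(a',c',\Gamma')$ is jointly continuous by Lemma 2. Its fixed points satisfy (5) with $P_\epsilon$ in place of $P$. At $\epsilon=1$ we have $b=I$ and $v=0$, so $\Psi_1$ is constant.

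**Step 2: bounds at fixed points, uniform in $\epsilon$.** By (8), $a\preceq C$. By (5),
$$\mathbb E\langle x,g\rangle=\langle X,G\rangle=\operatorname{tr}w-\langle\Theta,wS\rangle.\tag{10}$$
Since $\langle x,g\rangle\ge P_\epsilon(x)-P_\epsilon(0)\ge c_0|x|-C$, both $\mathbb E|x|$ and $\langle\Theta,wS\rangle$ are bounded. So $\mathbb E|y|\le C$. As $c\beta$ and $\xi$ are independent and centred, $c$ and $\Gamma$ are bounded.

Write $x=D\xi+x_2$, with $x_2=D(c\beta+v)$. The counterpart $X_2=D(cB+V)$ is circular, so
$$\mathbb E|x_2|^2=\langle\Theta,X_2\rangle\le C|\bar\Theta|(\mathbb E|x_2|^2)^{1/2}.$$
The first and second moment norms of the Gaussian vector $D\xi=x-x_2$ are comparable. It follows that $\|x\|_{L^2}\le C(1+|\bar\Theta|)$.

Linear forms in $(\beta,\xi)$ of unit variance have bounded fourth moments. By Hölder's inequality, the projection of $x$ on their span has norm at most
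$$C\|x\|_{L^{4/3}}\le C\|x\|_{L^1}^{1/2}\|x\|_{L^2}^{1/2}\le C(1+|\bar\Theta|)^{1/2}.$$
The rest of $x$ is $Dv_\perp$, and $V_\perp$ is orthogonal to the coordinates of $S$. Therefore
$$c_0|\bar\Theta|\le\langle\bar\Theta,wS\rangle=\langle\Theta,wS\rangle-\langle X,wS\rangle\le C(1+|\bar\Theta|)^{1/2}.$$
So $\bar\Theta$ is bounded, and (8) gives $a\succeq c_0$.

Extend $\Psi_\epsilon$ to all symmetric $\Gamma$ by taking the positive part. All fixed points lie in one compact subset of the open domain $\{a\succ0\}$. By homotopy invariance of the Brouwer degree, a fixed point exists for every $\epsilon$.

**Step 3: the limit $\epsilon\to0$.** By (A1) and Step 2, any fixed ball about zero contains $y$ with probability bounded below. For a small ball and $\epsilon\le1/2$, the inequality
$$c_0|x|-C\epsilon\le\langle x,g\rangle\le|x||y|$$
gives $|x|\le C\epsilon$ there. The Hessian of $x\mapsto\mathbb EP(x+\zeta)$ is continuous and positive definite, so $\nabla^2P_\epsilon(x)\succeq c_0/\epsilon$ on this event. Thus $D\preceq(1-c_0)a^{-1}+C\epsilon$, and $e=b^{-1}$ stays bounded as $\epsilon\to0$.

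The Poincaré inequality and $0\preceq\nabla\eta_a\preceq C$ give
$$\operatorname{Var}\langle z,x\rangle\le C\,\mathbb E|\nabla\eta_az|^2\le C\langle z,Dz\rangle\le C\langle z,ez\rangle.\tag{11}$$
With $h=e^{1/2}$, the variable $\tilde u=hv=h^{-1}x-hg$ is therefore bounded in $L^2$.

Choose a subsequence along which $a,c,\Gamma,h$ and $\operatorname{Cov}(\beta,\tilde u)$ converge. Then $(x,g)$ converge in $L^2$ to the variables in (3) for the penalty $P$. By Lemma 2, $(X,G)$ converge to a solution of (7). In the limit:

* the Gram identity in (5) holds;
* $u=x-eg$, the counterpart of $U$, is uncorrelated with $\xi$;
* $g$ is bounded, and $x$ takes values in the range of $e$, by (11).

It suffices to show that $\Gamma\succ0$. Indeed $\eta_a$ is continuous and onto, so $x$ then has full support. This gives $e\succ0$, and $b=e^{-1}$ completes the solution.

**Step 4: two observations.** We have $x=(I+ea)^{-1}(u+ey)$. Let $T$ be the range of the covariance of $(I+ea)^{-1}u_\perp$, the residual of $x$ after projection on $(\beta,\xi)$. It is contained in the range of $e$.

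*(i) If $z\perp T$, then $z\cdot X\in\operatorname{span}B$.* Indeed, $\langle z,x\rangle$ is a linear form in $(\beta,\xi)$, on their whole support by continuity. It vanishes when $\beta=0$ and $\xi$ is small. So it does not involve $\xi$, and the Gram identity gives the claim.

*(ii) If $z\ne0$, then $z\cdot W\notin W^*(B)$.* Otherwise $(w^{-1}z)\cdot G$ belongs to $W^*(B,N)$ and is orthogonal to $U_\perp$. Then $\langle w^{-1}z,g\rangle$ is linear in $(\beta,\xi)$. Being bounded, it does not involve $\xi$. Hence $(w^{-1}z)\cdot G\in\operatorname{span}B$, and so $z\cdot S\in W^*(B)$. But $z\cdot(S-\Sigma)$ is orthogonal to $W^*(B)$, and the Wishart covariance formula gives its squared norm as
$$\sum_k(mw_k)^{-1}\operatorname{tr}(z_k^T\bar\Sigma_kz_k\bar\Sigma_k)>0 .$$
This is a contradiction. In particular, $1$ and the coordinates of $W$ are linearly independent.

**Step 5: $\Gamma$ is nonsingular.** Let $z\in\ker\Gamma$, so that $z\cdot(G+aX)\in\operatorname{span}B$. Replace $U_\perp$ by $U_\perp\cos\delta+U_\perp'\sin\delta$, where $U'_\perp$ is a free copy. The joint law with $(B,N)$ is unchanged. So this relation and those in (i) persist, with the same elements of $\operatorname{span}B$.

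The Gram matrix of $U_\perp$ has range $(I+ea)T$. Differentiate using Lemma 3, and put $Q=(I+eH)^{-1}(I+ea)$. For every $A\in\iota T$ we obtain
$$QA\in T\otimes\mathcal K,\qquad z\cdot(a-H)QA=0.\tag{12}$$

For $F,F'\in\mathcal M_0$, the bounded operator $F_1\omega F_2\mapsto F_1F\omega F'F_2$ commutes with $H$ and with all maps. The images of $\omega$ under these operators span a dense subspace of $\mathcal K$. So (12) holds for every $A\in T\otimes\mathcal K$.

On $(\operatorname{range}e)\otimes\mathcal K$ we have $Q=(e^{-1}+H)^{-1}(e^{-1}+a)$, with $H$ and $a$ compressed to that space. This operator is invertible, and it is self-adjoint for the inner product defined by $e^{-1}+a$. It therefore maps its invariant subspace $T\otimes\mathcal K$ onto itself.

Consequently $z\cdot(a-H)\iota t=0$ for all $t\in T$. Explicitly,
$$\sum_kw_k\sum_{r,s,r',s'}z_{k,rs}\,t_{k,r's'}\,W_k^{rr'}\omega W_k^{s's}=\langle z,at\rangle\,\omega .$$
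By (ii), every product $z_{k,rs}t_{k,r's'}$ vanishes. If some $z_k\ne0$, then $t_k=0$ for all $t\in T$. By (i), the coordinates of $\Theta_k$, and hence those of $W_k$, lie in $W^*(B)$. This contradicts (ii), so $z=0$. ∎

## Appendix 3: Proofs of Theorem 2 and of uniqueness

### Two lemmas at finite dimension

Call a sequence of symmetric random matrices $A$ *regular* if both of the following hold:

* $\sqrt qA$ is a Lipschitz function of the underlying Gaussian variables, in Frobenius norm and uniformly in $q$.
* $A$ is a function of $(B,N)$ that commutes with conjugation by signed permutations of the blocks.

The matrices $B,N,S$ are regular. Regularity is preserved by linear operations, by $A\mapsto\bar A$, and by Lipschitz functional calculus. It is also preserved by odd Lipschitz entrywise functions that commute with transposition. By (A1), the law of a regular matrix is invariant under signed block permutations.

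**Lemma 4.** *Let $E$ be regular with $\|E\|\to0$ in probability, and let $\epsilon>0$. Whp there is a symmetric $E'$ with zero diagonal blocks such that $|E'_{ij}|\le\epsilon/\sqrt q$ and $E\preceq\epsilon I+E'$.*

*Proof.* Put $\epsilon_s=2^{-s-2}\epsilon$. Let $\phi_s(t)$ equal $t^2/(4\epsilon_s)$ for $|t|\le2\epsilon_s$, and $|t|-\epsilon_s$ otherwise. Then $t\le\epsilon_s+\phi_s(t)$. The Lipschitz constants of $\phi_s$ and $\sqrt{\phi_s}$ are $1$ and $1/(2\sqrt{\epsilon_s})$.

Starting from $E_0=E$, let $A_s=\phi_s(E_s)$. Let $E_s'$ have zero diagonal blocks, and obtain its other entries by projecting those of $A_s$ on the ball of radius $\epsilon_s/\sqrt q$. Put $E_{s+1}=A_s-\operatorname{diag}A_s-E'_s$, where diag retains the diagonal blocks. Then
$$E_s\preceq\epsilon_sI+\operatorname{diag}A_s+E'_s+E_{s+1}.\tag{13}$$
All $E_s$ are regular with the same Lipschitz constant. Put $\delta_s=\mathbb E\|E_s\|^2$. By concentration, $\delta_0\to0$.

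Let $\rho_i$ be the Euclidean norm of block row $i$ of $A_s^{1/2}$. Exchangeability gives $\mathbb E\rho_i^2\le\delta_s/(4\epsilon_s)$, and $\rho_i$ is $C(\epsilon_sq)^{-1/2}$-Lipschitz. Thus $\mathbb E\rho_i^4\le C(\delta_s+1/q)^2/\epsilon_s^2$. Also, with probability at least $1-1/q$,
$$\max_i|A_{s,ii}|\le\max_i\rho_i^2\le C(\delta_s+q^{-1}\log q)/\epsilon_s.\tag{14}$$

For $i\ne j$, each coordinate of $\sqrt qA_{s,ij}$ is centred, by sign symmetry. Its gradient has norm at most $C(\rho_i+\rho_j)/\sqrt{\epsilon_s}$. Hence
$$\delta_{s+1}\le\epsilon_s^{-2}\,\mathbb E|\sqrt qA_{s,12}|^4\le C\epsilon_s^{-6}(\delta_s+1/q)^2.$$

Stop at the first $s_*$ with $\delta_{s_*}\le q^{-3/4}$. Until then, $d_s=C_\epsilon64^{s+1}\delta_s$ satisfies $d_{s+1}\le d_s^2$, for a suitable constant $C_\epsilon$. Since $d_0\to0$, we have $s_*=O(\log\log q)$, and the bounds (14) sum to $o(1)$.

By concentration, all block rows of $E_{s_*}$ have squared norm $O(q^{-3/4})$ whp. Its off-diagonal entries larger than $\epsilon_{s_*}/\sqrt q$ thus have absolute row sums $O(q^{-1/4}/\epsilon_{s_*})=o(1)$. Together with the diagonal blocks, they have operator norm $o(1)$. Add the remaining entries to $\sum_{s<s_*}E'_s$ to form $E'$, and sum (13). ∎

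Let $\|A\|_*$ be the sum of the singular values of all $K$ components, divided by $q$.

**Lemma 5.** *Let $Y$ be regular, let $\psi:\mathbb A\to[0,1]$ be Lipschitz, and put $\psi_{ij}=\psi(\sqrt qY_{ij})$. Suppose $\mathbb E\psi_{12}\ge\kappa_0>0$. For each $\epsilon>0$ there is $\delta>0$ such that whp every $A$ with $\|A\|_*\le\delta$ satisfies*
$$\kappa_0\,\#\{i\ne j:\sqrt q|A_{ij}|>3\epsilon\}\le\#\{i\ne j:\psi_{ij}>0,\ \sqrt q|A_{ij}|>\epsilon\}+\epsilon q^2 .$$

*Proof.* Split the singular values at $1$. This gives $A=A'+A''$, with total rank of $A'$ at most $\delta q$ and $\|A''\|^2\le\delta$. At most $\delta q^2/\epsilon^2$ entries of $\sqrt qA''$ exceed $\epsilon$.

The set $F=\{i\ne j:q|A'_{ij}|^2>4\epsilon^2\}$ is determined by the signs of at most $q^2$ quartic polynomials in $C\delta q^2$ variables. By Warren (1968), $n$ quartics in $\ell\le n$ variables have at most $(Cn/\ell)^\ell$ sign patterns. So there are at most $\exp\{C\delta\log(1/\delta)q^2\}$ possible sets $F$.

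For each one, $\sum_F\psi_{ij}$ is $Cq$-Lipschitz. It is therefore at least $\kappa_0|F|-\epsilon q^2/2$, except with probability $\exp(-c_0\epsilon^2q^2)$. For small $\delta$, a union bound completes the proof. ∎

### An iteration with stationary law

Fix any solution of (5) with $a,b,\Gamma\succ0$, and put $D=(a+b)^{-1}$. Start from
$$Y_0=cB+\Gamma^{1/2}\Gamma_0^{-1/2}(N-I),$$
where $\Gamma_0$ is the limiting Gram matrix of $N-I$. At finite $q$, alternate two steps.

1. For $i\ne j$ put $X'_{t,ij}=\eta_a(\sqrt qY_{t,ij})/\sqrt q$ and $G'_{t,ij}=Y_{t,ij}-aX'_{t,ij}$. Give both matrices zero diagonal blocks, and put $V_t=bX'_t-G'_t$.
2. Solve the modified problem of Lemma 2 with $h=b^{-1/2}$ and $\tilde U=hV_t$. Call its solution $\Theta_t$, and put $X_t=\Theta_t-\bar\Theta_t$, $G_t=bX_t-V_t$ and $Y_{t+1}=G_t+aX_t$.

All these matrices are regular. We claim that $Y_t-cB$ has a limit in $\mathcal S$ with Gram matrix $\Gamma$, and that $V_t$ has a limit in $\mathcal P$.

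The first statement implies the second, by Lemma 1(c) and $\operatorname{Cov}(v,\xi)=0$. The limit of $(B,V_t,N)$ is then a copy of the spectral model. By (5), the limit of $Y_{t+1}-cB$ has Gram matrix $\Gamma$ and is orthogonal to $1$, $B$ and $V_t$. By freeness it is orthogonal to the rest of $\mathcal P$ as well. This proves the claim by induction.

Now work with the limits. In both steps the relevant variables satisfy $X=D(Y+V)$ and $G=bDY-aDV$. Write $\delta$ for differences between consecutive iterates. Since $\delta Y\in\mathcal S$ and $\delta V\in\mathcal P$,
$$\langle\delta X,\delta G\rangle=\|b^{1/2}D\,\delta Y\|^2-\|a^{1/2}D\,\delta V\|^2 .$$
In step 1 the left side is nonnegative, by convexity of $P$. In step 2 it is at most $-c_0\|\delta X\|^2\le-c_0\|D\,\delta Y\|^2$, by strong convexity. Hence, for some $\mu>0$,
$$(1+\mu)\|b^{1/2}D\,\delta Y_{t+1}\|^2\le\|a^{1/2}D\,\delta V_t\|^2\le\|b^{1/2}D\,\delta Y_t\|^2 .$$
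The iterates therefore converge geometrically in $L^2(\mathcal M)$. Moreover, $G'_{t+1}-G_t=-aD(V_{t+1}-V_t)$ lies in $\mathcal P$, so it tends to zero in operator norm.

### Uniqueness in Theorem 1

Run the iteration for two solutions, on the same data. The two monotonicity inequalities show that the limits $(X,G)$ coincide.

The $\mathcal S$-components satisfy $G^{\mathcal S}=bX^{\mathcal S}$, and $X^{\mathcal S}$ has the nonsingular Gram matrix $D\Gamma D$. This determines $b$.

Next, $\operatorname{Cov}v_\perp\succ0$. Otherwise the argument for (i) would make some $\langle z,x\rangle$, with $z\ne0$, a function of $\beta$ alone. That is impossible when $\Gamma\succ0$. So $G^{\mathcal P}_\perp=-aX^{\mathcal P}_\perp$ determines $a$. Finally, $G+aX$ determines $c$ and $\Gamma$. ∎

### Proof of Theorem 2(c)

Fix a large $t$, and abbreviate $X'=X'_{t+1}$ and $G'=G'_{t+1}$. The limit of $S+w^{-1}G'$ has spectrum in $[1/(2R),2R]$. At finite $q$, clip its spectrum to that interval to obtain $\tilde W$, and put $\tilde\Theta=\tilde W^{-1}$. There are positive numbers $\delta_t\to0$ such that whp
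$$\|\tilde\Theta-\bar\Theta-X'\|\le\delta_t .$$
The matrix $E=w(\tilde W-S)-G'$ is regular, and $\|E\|\to0$.

Let $\mu_{kr}$ be the eigenvalues of $\tilde W_k\hat\Theta_k$, and define
$$J=\langle\hat\Theta-\tilde\Theta,\ w(\tilde W-\hat\Theta^{-1})\rangle=q^{-1}\sum_{k,r}w_k(\mu_{kr}+\mu_{kr}^{-1}-2),$$
$$\Delta=q^{-3/2}\sum_{i\ne j}\{P(\hat\Theta_{ij})-\langle\sqrt qG'_{ij},\hat\Theta_{ij}\rangle\}.$$
All summands are nonnegative, and $\|\hat\Theta\|_*\le C(1+J)$. By homogeneity, the normalized penalty equals $\langle\hat\Theta,\hat G\rangle\le m\sum_kn_k/p$. Hence $q^{-3/2}\sum_{i\ne j}|\hat\Theta_{ij}|\le C$.

Now $w(\tilde W-\hat\Theta^{-1})=G'+E-\hat G$, apart from factors $1+o(1)$ on the $\hat G_k$. Those factors contribute $o(1)(1+J)$. Whp we have the following three bounds:

* By (2), $\langle\hat\Theta,G'-\hat G\rangle=-\Delta+o(1)(1+J)$.
* By Lemma 4 with $\epsilon=\delta_t$, and because $\hat\Theta\succ0$, we have $\langle\hat\Theta,E\rangle\le C\delta_t(1+J)$.
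* By (2), $\langle X',\hat G-G'\rangle\le0$ and $\|\hat G\|+\|G'\|\le C$. Hence $\langle\tilde\Theta,\hat G-G'-E\rangle\le C\delta_t$.

The constants do not depend on $t$. Adding the bounds gives $J+\Delta\le C\delta_t$ for large $t$. By the Cauchy–Schwarz inequality, the averages of $|\mu_{kr}-1|$, $|\mu_{kr}^{-1}-1|$ and $|\log\mu_{kr}|$ are $O(\sqrt{\delta_t})$. In particular, whp
$$\|\hat\Theta-\bar\Theta-X'\|_*+\|\hat\Theta^{-1}-\tilde W\|_*+\|\hat G-G'\|_*\le C\sqrt{\delta_t}.\tag{15}$$

The nuclear norm controls the diagonal blocks, the ordered eigenvalues and traces against $\Sigma$. The bound on $|\log\mu_{kr}|$ controls the log determinant. Letting $q\to\infty$ and then $t\to\infty$ proves (c). ∎

### Proof of Theorem 2(a) and (b)

Choose a Lipschitz $\psi:\mathbb A\to[0,1]$ with $\psi(0)=1$, supported in $\frac12\partial P(0)$. Apply Lemma 5 to $Y_s$ for a fixed $s\le t$. We may take $\kappa_0=\mathbb E\psi(y)/2$, whatever the value of $s$.

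Since the iterates converge, there are numbers $\epsilon_s\to0$ with the following property. Whp, apart from a fraction $\epsilon_s$ of all pairs, $\psi_{ij}>0$ implies $X'_{ij}=0$ and $\sqrt qG'_{ij}\in\frac34\partial P(0)$. For such a pair, the summand of $\Delta$ is at least $P(\hat\Theta_{ij})/4$. So the fraction of pairs with $\psi_{ij}>0$ and $\sqrt q|\hat\Theta_{ij}-X'_{ij}|>\epsilon$ is at most $\epsilon_s+C\delta_t/\epsilon$.

Choose $s$ large, and then $t$ so large that (15) meets the requirement of Lemma 5. It follows that, for any $\epsilon>0$ and all large $t$, whp at most $\epsilon q^2$ pairs have $\sqrt q|\hat\Theta_{ij}-X'_{ij}|>\epsilon$.

Next choose $x_0$ near which $P$ is continuously differentiable. Take $\psi$ supported near $y_0=ax_0+\nabla P(x_0)$, with $\psi(y_0)=1$. Since $\Gamma\succ0$, we have $\mathbb E\psi(y)>0$. Apart from a small fraction of pairs, $\psi_{ij}>0$ implies that $\sqrt qX'_{ij}$ is near $x_0$. There, by (2), closeness of the estimated entries implies closeness of their subgradients. Lemma 5 and (15) now give the same conclusion for $\sqrt q|\hat G_{ij}-G'_{ij}|$.

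For every $t$, the empirical law of $(\beta_{ij},\sqrt qX'_{ij},\sqrt qG'_{ij})$ converges to that of $(\beta,x,g)$. This proves (a) for bounded continuous functions. By (10) and (15),
$$q^{-2}\sum_{i\ne j}P(\sqrt q\hat\Theta_{ij})=\operatorname{tr}w-\langle\hat\Theta,wS\rangle+o_P(1)\to\mathbb EP(x).$$
Since $P$ is a norm, this gives uniform integrability and completes (a).

Finally, (2) gives the exact identity
$$\sqrt q\,\hat\Theta_{ij}=\eta_a\{\sqrt q(\hat G_{ij}+a\hat\Theta_{ij})\}.$$
The arguments of $\eta_a$ converge in empirical law to $y$, which has a density. The set $\eta_a^{-1}(F')$ is semialgebraic, so its boundary is Lebesgue null. Approximating $1_F$ in $L^1$ by bounded continuous functions, and using the law of large numbers for the $\beta_{ij}$, proves (b). ∎

## Appendix 4: Proof of Theorem 3

**Estimating $a$ and $b$.** For $x\in\mathbb R^K$, let $T_x$ be the subspace preserving the zeros of $x$ and, for FGL with $l_2>0$, its ties. Let $D_{a'}(x)$ be the inverse of $a'+\nabla^2P(x)$ compressed to $T_x$, extended by zero. The pattern of $\eta_a(y)$ is locally constant for almost every $y$, so $\nabla\eta_a(y)=D_a(x)$ almost surely.

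Holding the laws of $x$ and $W$ fixed, put $\mathsf B(a')=\{\mathbb ED_{a'}(x)\}^{-1}-a'$, and define $\mathsf A$ by (9). Integration by parts and $\Gamma\succ0$ give $b=\mathsf B(a)$. Lemma 3 and $\operatorname{Cov}v_\perp\succ0$ give $a=\mathsf A(b)$.

We have
$$\langle z,\mathsf B(a')z\rangle=\min\mathbb E\{\langle r,\nabla^2P(x)r\rangle+\langle r-z,a'(r-z)\rangle\},$$
where the minimum is over random $r\in T_x$ with mean $z$. Together with (9), this shows that both functions are increasing and concave, with $\mathsf A(0)\succ0$.

Suppose that $a_1,a_2$ are positive definite fixed points of $\mathsf A\circ\mathsf B$, and let $s$ be maximal with $a_1\succeq sa_2$. If $s<1$, then $a_1\succeq sa_2+(1-s)\mathsf A(0)$, a contradiction. By symmetry, the fixed point is unique.

Define $\hat{\mathsf B}$ by averaging $D_{a'}(\sqrt p\hat\Theta_{ij})$ over pairs. Define $\hat{\mathsf A}$ by replacing $\iota^*(b'+H)^{-1}\iota$ with the $K\times K$ matrix of normalized block traces of
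$$\{b'\otimes I+\operatorname{diag}_k(w_k\hat\Theta_k^{-1}\otimes\hat\Theta_k^{-1})\}^{-1}.$$

Theorem 2 gives $\hat{\mathsf B}\to\mathsf B$, because $D_{a'}(\eta_a(y))$ is bounded and almost everywhere continuous in $y$. By (15), $\hat\Theta^{-1}-\tilde W$ is the sum of a matrix of small relative rank and one of small operator norm. Neither changes the normalized traces appreciably, so polynomial approximation gives $\hat{\mathsf A}\to\mathsf A$. By concavity, both convergences are locally uniform on positive definite matrices. Also $\mathsf B(a')\succ0$, since $\Pr(x=0)>0$.

The bounds leading to (8) confine $\hat{\mathsf A}$ whp to a fixed compact convex set of positive definite matrices. So $\hat{\mathsf A}\circ\hat{\mathsf B}$ has a fixed point $\hat a$, and uniqueness gives $\hat a\to a$. Put $\hat b=\hat{\mathsf B}(\hat a)$.

**Estimating the spectral model.** Let $s_k=\tau(S_k)$, $\Lambda=\operatorname{Cov}\beta$ and $\sigma_k^2=\Lambda_{kk}$. Let $U_j$ be the monic orthonormal polynomials of the standard semicircle law. Their generating function gives
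$$\theta_k=s_k^{-1}+\sigma_k^2s_k,\qquad\Sigma_k=s_k\sum_{j\ge0}(-s_k\sigma_k)^jU_j(B_k/\sigma_k).$$
Hence
$$\tau(S_kS_l)=\frac{s_ks_l}{1-\Lambda_{kl}s_ks_l}+1_{k=l}\frac{s_k^2}{w_k},\qquad\tau(V_kS_l)=-s_l^2\operatorname{Cov}(v_k,\beta_l).$$
Also $\tau|z\cdot V|=\frac8{3\pi}(\operatorname{Var}\langle z,v\rangle)^{1/2}$ for every $z\in\mathbb R^K$.

By (15), all these traces are consistently estimated from $S$ and $\hat V=\hat b(\hat\Theta-\overline{\hat\Theta})-\hat G$. Solving the relations gives consistent estimates of $\theta$ and of the positive definite matrix $\operatorname{Cov}(\beta,v)$.

Together with $a$ and $b$, these quantities determine the spectral model. They therefore determine $\mathcal L$, the regression coefficient $c$ of $G+aX$ on $B$, and the residual Gram matrix $\Gamma$. The dependence is continuous, by the strong convexity in Lemma 2. Define $\hat{\mathcal L},\hat c,\hat\Gamma$ by substitution.

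By Theorem 2(a), the empirical law of $(\beta_{ij},\ \hat\Gamma^{-1/2}(\hat y_{ij}-\hat c\beta_{ij}))$ converges to that of $\beta$ and an independent standard Gaussian vector. Borel sets of values of $\beta$ are handled as in Theorem 2(b), which gives both coverage statements. ∎
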